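# CHORD: The Exact Worst-Case Tradeoff between Expected Cost and Expected Carbon Deficit against T-Step Lookahead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data center that pursues carbon neutrality must spend its carbon allowance before it knows how much renewable energy will arrive. Ren and He's algorithm COCA bounds the resulting cost gap, relative to a $T$-step lookahead policy, and the resulting carbon deficit. Its deficit bound is linear in the number $R$ of frames. We determine exactly which pairs of expected cost gap and expected deficit an online algorithm can guarantee, for every $R$, $T$ and forecast length $W<T$. We assume that each frame is feasible and that the per-slot ranges of cost and electricity usage have known bounds, which serve as units. The environment is arbitrary but fixed in advance, and off-site supply has no prescribed cap. The achievable set is $(T-W)K_R$, where $K_R$ is obtained from the positive quadrant by cutting off short chords $R$ times. Our algorithm, CHORD, attains every point of this set. As $R\to\infty$, the rescaled set converges to an explicit Gaussian region, and the best common bound on the two quantities is asymptotic to $0.3060\ldots\times(T-W)\sqrt R$. A deterministic version attains this constant on every sample path when $T-W$ also tends to infinity.

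**Keywords:** Carbon neutrality, Data center, Lookahead benchmark, Online algorithm, Minimax tradeoff.

## 1. INTRODUCTION

A carbon-neutral data center offsets the electricity that it draws over a long budgeting period with renewable energy and credits. Workloads, prices and renewable supply cannot be predicted that far ahead. An operator who saves electricity today may therefore pay a delay cost for nothing, while one who spends it may end the period in deficit.

Ren and He [13] formalized this problem and proposed COCA, which is based on Lyapunov optimization [11]. They divide $J=RT$ time slots into $R$ frames of length $T$. Their benchmark knows each frame in advance and is neutral within it. Their main theorem [13, Theorem 2] bounds COCA's excess cost and carbon deficit per slot by

$$\frac{C(T)}{R}\sum_{k=0}^{R-1}\frac1{V_k}\qquad\text{and}\qquad \frac1{R\sqrt T}\sum_{k=0}^{R-1}\sqrt{C(T)+V_k(G_k^*-g_{\min})}. \tag{1}$$

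Here $C(T)$ is affine in $T$, the $V_k>0$ are parameters, $G_k^*$ is the benchmark's average cost in frame $k$, and $g_{\min}$ is the least per-slot cost. For every choice of parameters, the second bound is at least $\sqrt{C(T)/T}$, so it does not vanish as $R$ grows.

Later work on related models obtains better rates. If the deficit queue is never reset, drift arguments balance the two totals at order $J^{2/3}T^{1/3}$ [8, 12]. The order $\sqrt{JT}$ is known under slackness conditions or a bounded reward-to-cost ratio [2, 3, 12], and it also follows by applying Blackwell's approachability argument [1] to whole frames. These results do not identify the best possible guarantee.

In this paper, we find the entire set of possible guarantees. We assume that every frame is feasible and that bounds on the per-slot ranges of cost and electricity usage are known. We use these bounds as units, and we allow an exact forecast of $W<T$ slots. The case $W=0$ is the model of [13]. We prove the following.

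**(a)** Against environments fixed in advance, a pair of bounds on the expected cost gap and expected deficit is achievable if and only if it lies in $(T-W)K_R$, for a convex set $K_R$ given by a geometric recursion. The converse uses an off-site supply that can deliver a whole frame's allowance in one slot. Capping each slot's allowance at one unit gains at most a factor of two.

**(b)** The set $K_R$ is within distance $O(\log R)$ of an explicit Gaussian region scaled by $\sqrt R/2$. As $R\to\infty$, this scale is sharp for all targets of size $o((T-W)R)$, including very unbalanced ones.

**(c)** A deterministic algorithm gives the same scale on every sample path, up to a factor that tends to one as $R,T-W\to\infty$. Another deterministic algorithm solves only COCA's own subproblem, once per slot, and is within a factor of two of optimal when $W=0$.

These results differ from earlier ones in three respects.

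• Objective: We characterize an achievable set at every finite horizon, where earlier results for window benchmarks give orders of growth.

• Approach: We replace the scalar deficit queue by a two-dimensional reserve, which is kept inside a sequence of convex sets. Helly's theorem reduces an arbitrary set of server configurations to a choice between two.

• Performance: No strict feasibility and no bound on dual prices is needed. A forecast of $W$ slots shrinks the optimal guarantee by exactly the factor $1-W/T$.

Sections 2 and 3 give the model and the problem. Section 4 presents the algorithms and theorems, and Section 5 evaluates the bounds. Section 6 discusses related work and Section 7 concludes. Proofs are in the appendices.

## 2. MODEL

We use the model of [13], with slots $t=0,\dots,J-1$. Table 1 lists the main notation.

**Table 1: Key notation.**

| Notation | Description |
|---|---|
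| $R,\ T,\ W$ | Number of frames, frame length, forecast length |
| $L=T-W$ | Slots per frame decided before the frame is fully known |
| $g_t,\ y_t$ | Cost and grid electricity usage |
| $z(t),\ Y_k$ | Carbon allowance of slot $t$ and of frame $k$ |
| $\Delta_g,\ \Delta_y$ | Bounds on the per-slot ranges of $g_t$ and $y_t$ |
| $O_t,\ A_t$ | Feasible outcomes $(g_t,y_t)$ and their convex hull |
| $\mathcal C,\ \mathcal D$ | Total cost gap and total carbon deficit |

### 2.1 Data center and workloads

There are $N$ servers. In slot $t$, server $i$ receives a speed $x_i$ from a finite set and a load $\lambda_i$. These must satisfy $0\le\lambda_i\le\gamma x_i$ and $\sum_i\lambda_i=\lambda(t)$, where $\lambda(t)$ is the workload and $\gamma\in(0,1)$. A server with $x_i>0$ draws power $p_{i,s}+p_{i,c}(x_i)\lambda_i/x_i$, and a server with $x_i=0$ draws none.

Let $p$ be the total power, $r(t)$ the on-site renewable supply, $w(t)$ the electricity price and $\beta$ the weight of delay. Electricity usage and cost are

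$$y_t=[p-r(t)]^+,\qquad g_t=w(t)\,y_t+\beta\sum_{i:\,x_i>0}\frac{\lambda_i}{x_i-\lambda_i}.$$

The set $O_t\subset\mathbb R^2$ of feasible *outcomes* $(g_t,y_t)$ is compact, but usually not convex. We write $A_t$ for its convex hull.

### 2.2 Renewable energy and information

Let $f(t)\ge0$ be the off-site supply, $Z\ge 0$ the credits bought in advance, and $\alpha>0$ the capping parameter of [13]. The allowance of slot $t$ is $z(t)=\alpha f(t)+\alpha Z/J$. The sequence $(\lambda,r,w,f)$ is called the *environment*.

Fix $W\in\{0,\dots,T-1\}$. When it decides slot $t$, an online algorithm knows $\lambda(t),r(t),w(t)$ and the complete environment of all slots before $t+W$. For $W=0$, the value $f(t)$ is revealed after the decision, as in [13]. The current frame is fully known in its last $W$ slots, but not in its first $L=T-W$ slots.

## 3. PROBLEM FORMULATION

### 3.1 Offline benchmark

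Frame $k$ consists of slots $kT,\dots,(k+1)T-1$. Let $Y_k$ be the sum of their allowances. The $T$-step lookahead benchmark solves

$$TG_k^*=\min\Big\{\sum_{t\in\text{frame }k}g_t\ :\ (g_t,y_t)\in O_t,\ \sum_{t\in\text{frame }k}y_t\le Y_k\Big\}. \tag{2}$$

We make two assumptions.

*Feasibility assumption:* Problem (2) is feasible for every frame.

*Range assumption:* The algorithm knows $\Delta_g,\Delta_y>0$ such that any two outcomes of the same slot differ by at most $\Delta_g$ in cost and at most $\Delta_y$ in electricity usage.

The first assumption is that of [13]. The second is a quantitative form of its boundedness assumption. With peak power $P$ and prices in $[0,w_{\max}]$, one may take $\Delta_y=P$ and $\Delta_g=w_{\max}P+\beta N\gamma/(1-\gamma)$. From now on, cost is measured in units of $\Delta_g$, and electricity and allowances in units of $\Delta_y$.

### 3.2 Objective

The *cost gap* and the signed *carbon deficit* of an algorithm are

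$$\mathcal C=\sum_{t}g_t-T\sum_kG_k^*,\qquad \mathcal D=\sum_t y_t-\sum_kY_k .$$

Thus (1) bounds $\Delta_g\mathcal C/J$ and $\Delta_y\mathcal D/J$.

An algorithm *guarantees $(a,b)$ in expectation* if $\mathbb E\,\mathcal C\le a$ and $\mathbb E\,\mathcal D\le b$ for every data center and every fixed environment satisfying the two assumptions. The expectation is over the algorithm's own randomness. A deterministic algorithm with this property guarantees $(a,b)$ *on every path*. Our goal is to find all pairs that can be guaranteed.

## 4. ONLINE RESOURCE MANAGEMENT

### 4.1 CHORD

Inequalities between vectors are coordinatewise. The directions in which cost can be exchanged for electricity form the path

$$\mathcal V=\{(1,-\rho):0\le\rho\le1\}\cup\{(\rho,-1):0\le\rho\le1\}.$$

For a convex set $K\subset\mathbb R^2$, define

$$\operatorname{cut}(K)=\big\{s:\ \text{for each }v\in\mathcal V\text{ there is }\theta\in[0,1]\text{ with }s-\theta v\in K\text{ and }s+(1-\theta)v\in K\big\}.$$

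This operation removes every point that lies on a downward-sloping chord of $K$ of maximum-norm length less than one. Put

$$K_0=\mathbb R_+^2,\qquad K_{n+1}=\operatorname{cut}(K_n). \tag{3}$$

For example, $K_1=\{s\ge0:s_1+s_2\ge1\}$.

CHORD maintains a *reserve* $s_k$, which records the cost gap and deficit that it can still afford. In each slot, it plans an outcome that is safe whatever the benchmark later turns out to have done. It then rounds the plan to an actual server configuration.

---

**Algorithm 1: CHORD**

Input: $s_0\in LK_R$. For deterministic rounding, also input $e\in K_{LR}$ and set $n\leftarrow LR$. For each frame $k=0,\dots,R-1$:

1. In each of the first $L$ slots, choose $c_t=(1-\theta)o'+\theta o''$, with $o',o''\in O_t$ and $\theta\in[0,1]$, such that
$$s_k/L-c_t+o\in K_{R-k-1}\quad\text{for all }o\in A_t. \tag{4}$$
2. Implement an outcome $o_t\in\{o',o''\}$ by one of two rules.
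   - *Random rounding:* take $o''$ with probability $\theta$.
   - *Deterministic rounding:* take $o_t$ with $e+c_t-o_t\in K_{n-1}$. Then set $e\leftarrow e+c_t-o_t$ and $n\leftarrow n-1$.
3. In the last $W$ slots, follow one fixed optimal solution $(o_t^*)$ of (2), and set $c_t=o_t=o_t^*$.
4. At the end of the frame, set $s_{k+1}=s_k+(TG_k^*,Y_k)-\sum_{t\in\text{frame }k}c_t$.

---

Ties are broken by a fixed rule. Appendix A shows that the required choices exist.

### 4.2 Distributed optimization

Algorithm 1 solves (2) for every frame, and we make no claim about its running time. Algorithm 2 avoids this by posting one carbon price per frame. Its only optimization over server configurations is COCA's per-slot problem **P3**, so any distributed solver for that problem can be used. As in [13, Theorem 2], our analysis assumes that this problem is solved exactly.

---

**Algorithm 2: CHORD-P**

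Input: $s_0\in 2TK_R$. For each frame $k=0,\dots,R-1$:

1. Choose $v=(v_1,v_2)\in\mathcal V$ such that both $s_k+Tv$ and $s_k-Tv$ lie in $2TK_{R-k-1}$.
2. In every slot, minimize $|v_2|\,g_t+v_1\,y_t$.
3. Let $\tau$ be the smallest number in $[-T,T]$ with $\tau v_2\le Y_k-\sum_{t\in\text{frame }k}y_t$. Set $s_{k+1}=s_k+\tau v$.

---

### 4.3 Performance analysis

**THEOREM 1.** *Under the feasibility and range assumptions, the following hold for all integers $R,T\ge1$ and $0\le W<T$, with $L=T-W$.*

**a.** *Some online algorithm guarantees $(a,b)$ in expectation if and only if*

$$(a,b)\in LK_R .$$

*CHORD with random rounding guarantees each such pair. Necessity holds already for one server with two speeds and a constant workload.*

**b.** *CHORD with deterministic rounding guarantees any given pair in $LK_R+K_{LR}$ on every path.*

**c.** *CHORD-P uses no forecast and guarantees any given pair in $2TK_R$ on every path.*

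**d.** *If environments are further restricted to satisfy $z(t)\le1$ for all $t$, every pair that can be guaranteed in expectation still lies in $\lceil L/2\rceil K_R$.*

PROOF. See Appendix A. ■

We next describe $K_n$ explicitly. Let $\varphi$ be the standard normal density and $Q(u)=\int_u^\infty\varphi$. Let $u_0=0.6120\ldots$ be the unique positive solution of $\varphi(u)=2uQ(u)$. Define

$$F(u)=\frac{\varphi(u)-uQ(u)}{Q(u_0)},\qquad \mathcal G=\big\{(a,b):\min(a,b)\ge F(\max(a,b))\big\}. \tag{5}$$

**THEOREM 2.** *Let $\varepsilon_n=0.7+0.4\ln n$.*

**a.** *For every $n\ge1$,*

$$\frac{\sqrt n+1}{2}\,\mathcal G\ \subset\ K_n\ \subset\ \frac{\sqrt n}{2}\,\mathcal G-(\varepsilon_n,\varepsilon_n).$$

**b.** *Suppose that $(a_n,b_n)\in K_n$ and $\max(a_n,b_n)=o(n)$ along a sequence $n\to\infty$. Then, for every fixed $\kappa\in(0,1)$, eventually $(a_n,b_n)\in\kappa\frac{\sqrt n}{2}\mathcal G$.*

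PROOF. See Appendix B. ■

Part (b) covers targets with one very small coordinate, for which the additive error in part (a) would be too large.

**COROLLARY 3.** *In the setting of Theorem 1(a), let $\sigma=L(\sqrt R+1)/2$.*

**a.** *The least $a$ for which $(a,a)$ can be guaranteed in expectation satisfies*

$$L\big(u_0\sqrt R/2-\varepsilon_R\big)\le a\le u_0\sigma .$$

**b.** *For $0<b\le\sigma/2$, the pair $\big(\sigma\sqrt{2\ln(\sigma/b)},\,b\big)$ can be guaranteed in expectation. If $R\to\infty$, $\sigma/b\to\infty$ and $\ln(\sigma/b)=o(R)$, its first coordinate cannot be reduced by any fixed factor. The same holds with the coordinates exchanged.*

**c.** *The pair $(a,0)$ can be guaranteed in expectation if and only if $a\ge LR$.*

*The upper bounds in (a) and (b) hold on every path if $\sigma$ is replaced by $\sigma+(\sqrt{LR}+1)/2$ for CHORD, or by $T(\sqrt R+1)$ for CHORD-P.*

PROOF. See Appendix C. ■

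**Comparison with COCA.** For $W=0$, both per-slot errors in part (a) are asymptotic to $0.3060\ldots/\sqrt R$. The failure of (1) to vanish is not merely a loss in its analysis. COCA empties its queue at the start of every frame and then takes the cheapest action. On the server of Appendix A.4, with slots of type $(1,-1)$ and no allowance, it therefore has $\mathcal D\ge R$ for all parameters $V_k>0$.

**The price of neutrality.** By part (c), a guarantee of zero deficit forces a cost gap linear in $R$. Tolerating one unit of deficit over the whole period changes this. For $W=0$ and fixed $T$, part (b) shows that the optimal expected cost gap is then $(1+o(1))\frac12\sqrt{JT\ln J}$.

**Explicit implementation.** The algorithms need only sets $S_n$ with $S_0=\mathbb R_+^2$ and $S_{n+1}\subset\operatorname{cut}(S_n)$. Appendix B shows that $S_n=\frac{\sqrt n+1}{2}\mathcal G$, for $n\ge1$, has this property. The upper bounds in Corollary 3(a,b) can thus be attained without computing (3).

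## 5. NUMERICAL EXAMPLES

The numbers in this section are evaluations of the formulas above, not simulation results.

**Limiting frontier.** In units of $L\sqrt R$, the limiting frontier passes through approximately

$$(0.306,\,0.306),\quad(0.5,\,0.154),\quad(0.75,\,0.054),\quad(1,\,0.016),\quad(1.5,\,0.0007),$$

and through their mirror images.

**One year of hourly slots.** Take $J=8760$, $T=24$ and $W=0$. Corollary 3 gives the following upper bounds, as percentages of the per-slot ranges.

| Algorithm | Common bound on $\mathcal C/J$ and $\mathcal D/J$ | Bound on $\mathcal C/J$ with total deficit at most 1 |
|---|---|---|
| CHORD, in expectation | 1.7% | 9.2% |
| CHORD, on every path | 2.1% | 11.1% |
| CHORD-P, on every path | 3.4% | 19.4% |

With the constants of [13, Appendix B], the deficit bound in (1) is at least 69% of the peak hourly electricity usage. Our explicit lower bound on the common value is 0.76%. The estimates of Theorem 2 therefore still leave a gap at this horizon, although Theorem 1(a) is exact.

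## 6. RELATED WORK

**Lookahead and window benchmarks.** The benchmark (2) is due to Neely [11, 12]. Without slackness or resets, the drift method gives a cost gap $O(JT/V)$ and a deficit $O(\sqrt{J(T+V)})$. Liakopoulos et al. [8] obtain bounds of this form in online convex optimization. Neely's algorithm does not need to know $T$, whereas ours, like COCA, does. Sinha and Vaze [14] and Yu, Lee and Lee [17] obtain near-square-root rates without Slater's condition. Their comparator is a fixed action that is feasible in every round or, for i.i.d. constraints, in expectation.

**Budget pacing.** Stradi et al. [16] compete with policies that follow a given spending plan. The closest results on rates are those of Braverman et al. In [2], they prove regret $\tilde\Theta(J/\sqrt T+\sqrt{JT})$ against a window benchmark with bandit feedback. In [3], they prove regret $\Theta(D\sqrt{\log M})$ for fractional online allocation against $M$ experts whose spending stays within $D$ of a given schedule. Both papers assume a null action and a condition on the reward-to-cost ratio, and neither determines constants. Our converse, like theirs, repeats the spend-or-save dilemma that goes back to Mannor, Tsitsiklis and Yu [9].

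**Games with vector payoffs.** Steering a vector of losses by linear weights is Blackwell's idea [1]. Koolen [7] found the exact Pareto regret frontier for two experts, and Kamble, Loiseau and Walrand [5] describe guarantees in vector games by set-valued dynamic programming. Erosion of a convex set by short chords arises in Spencer's balancing games [15], and Kohn and Serfaty [6] connect it with motion by curvature. The normal density evaluated at its quantile, and the two-point splitting used in Lemma 3, come from Mertens and Zamir's work on the maximal variation of a martingale [10]. To our knowledge, the exact solution of the lookahead problem and the region (5) are new.

## 7. CONCLUSION

For feasible frames, known per-slot ranges and uncapped off-site supply, we determined all guarantees on expected cost gap and expected carbon deficit against $T$-step lookahead. They form the set $(T-W)K_R$, whose limiting shape is given by (5). Two exact problems remain open. For deterministic algorithms, we have the optimal scale only asymptotically, as $R,T-W\to\infty$. For allowances capped at one unit per slot, we have it within a factor of two.

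## APPENDIX

## A. PROOF OF THEOREM 1

### A.1 Geometry

Call $K$ a *region* if it is nonempty, closed and convex, and $K+\mathbb R_+^2\subset K\subset\mathbb R_+^2$. We have

$$\operatorname{cut}(K)=\bigcap_{v\in\mathcal V}\Big(\big(K\cap(K-v)\big)+[0,1]v\Big).$$

For a region $K$, this set is closed, convex and upward closed, and it lies between $K+(1,1)$ and $K$. It is therefore a region. The operation preserves inclusions. It also commutes with exchanging the coordinates, because that exchange maps $\mathcal V$ to $-\mathcal V$. Hence the $K_n$ are decreasing symmetric regions.

We use two elementary facts.

**(F1)** If two points are at maximum-norm distance at most one and neither dominates the other, then their difference, in a suitable order, is $\tau v$ with $\tau\in(0,1]$ and $v\in\mathcal V$.

**(F2)** Let $s\in\operatorname{cut}(K)$ and $v\in\mathcal V$. If $\theta_1,\theta_2\ge0$ and $\theta_1+\theta_2\le1$, then $s+\theta_1v\in K$ or $s-\theta_2v\in K$.

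For (F2), take $\theta$ from the definition of $\operatorname{cut}$. Then $\theta_1\le1-\theta$ or $\theta_2\le\theta$, and convexity applies.

**LEMMA 1.** *Let $K$ be a region and $s\in\operatorname{cut}(K)$. Let $O\subset\mathbb R^2$ be nonempty and compact, with maximum-norm diameter at most one, and let $A$ be its convex hull. There is a convex combination $c$ of two points of $O$ such that $s-c+o\in K$ for all $o\in A$.*

PROOF. Helly's theorem states that a family of closed convex sets in the plane has a common point if one member is compact and every three members meet. We apply it to $A$ and the sets $s+o-K$, for $o\in A$.

Any three sets of the latter kind contain all points with sufficiently negative coordinates. Now consider $A$ together with the sets of two points $o,o'\in A$.

If $o\le o'$, then $c=o$ is a common point, since $s\in K$. The case $o'\le o$ is symmetric. Otherwise, by (F1), we may assume $o'-o=\tau v$. Take $\theta$ from the definition of $\operatorname{cut}(K)$ and put $c=o+\theta\tau v\in A$. Then

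$$s-c+o=s-\theta\tau v,\qquad s-c+o'=s+(1-\theta)\tau v .$$

Both points lie on the segment from $s-\theta v$ to $s+(1-\theta)v$, and so both lie in $K$.

Helly's theorem now gives $c\in A$ with the required inclusions. Move $c$ in the direction $(-1,-1)$ as far as possible within $A$. The inclusions persist because $K$ is upward closed. The resulting boundary point of the planar set $A$ lies on a segment between two extreme points, and extreme points of $A$ belong to $O$. ■

### A.2 Sufficiency in part (a), and part (b)

We show by induction that $s_k\in LK_{R-k}$. If this holds for $k$, Lemma 1 supplies $c_t$ satisfying (4).

Let $(o_t^*)$ be the optimal solution of (2) used in line 3, or any optimal solution if $W=0$. Then $\sum_to_t^*\le(TG_k^*,Y_k)$, and $c_t=o_t^*$ in the last $W$ slots. Summing over the first $L$ slots gives

$$s_{k+1}\ \ge\ s_k+\sum_t(o_t^*-c_t)\ =\ \sum_t\big(s_k/L-c_t+o_t^*\big).$$

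By (4) and convexity, the right side lies in $LK_{R-k-1}$. So does $s_{k+1}$, by upward closure.

In particular, $s_R\ge0$. By line 4, this means

$$\sum_{t=0}^{J-1}c_t-\sum_k(TG_k^*,Y_k)\le s_0. \tag{6}$$

The plans $c_t$ depend only on the environment. Under random rounding, $\mathbb Eo_t=c_t$, so (6) gives $\mathbb E(\mathcal C,\mathcal D)\le s_0$.

For deterministic rounding, suppose that $e\in K_n$ with $n\ge1$. If one of $o',o''$ is below the other, choosing it gives $e+c_t-o_t\ge e\in K_{n-1}$. Otherwise, we may assume $o''-o'=\tau v$ as in (F1). The two possible updates are $e+\theta\tau v$ and $e-(1-\theta)\tau v$, and (F2) places one of them in $K_{n-1}$.

After the $LR$ roundings, $e\ge0$. Hence $\sum_t(o_t-c_t)$ is at most the initial value of $e$. Adding this inequality to (6) proves part (b).

### A.3 Part (c)

Suppose that $s_k\in2TK_{R-k}$, and put $K=2TK_{R-k-1}$. Define

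$$\mathcal V_\pm=\{v\in\mathcal V:s_k\pm Tv\in K\}.$$

These sets are closed. They cover $\mathcal V$, by (F2) with $\theta_1=\theta_2=1/2$. Since $s_k\in K$, we have $(1,0)\in\mathcal V_+$ and $(0,-1)\in\mathcal V_-$. As $\mathcal V$ is connected, the two sets intersect. Thus line 1 can be executed.

Let $o_t$ be the algorithm's outcomes, let $(o_t^*)$ solve (2), and put $d=\sum_t(o_t^*-o_t)$, summed over the frame. Then $\|d\|_\infty\le T$, and line 2 gives $|v_2|d_1+v_1d_2\ge0$. It follows that $d\ge\tau^*v$ for some $\tau^*\in[-T,T]$. Indeed, take $\tau^*=d_1$ if $v=(1,-\rho)$, and $\tau^*=-d_2$ if $v=(\rho,-1)$.

Since $\tau^*v_2\le d_2\le Y_k-\sum_ty_t$, the number $\tau$ in line 3 exists and satisfies $\tau\le\tau^*$. Hence $\tau v_1\le\tau^*v_1\le d_1=TG_k^*-\sum_tg_t$. Together with the definition of $\tau$, this gives

$$s_{k+1}-s_k=\tau v\le(TG_k^*,Y_k)-\sum_to_t .$$

Also $s_{k+1}\in K$, by line 1 and convexity. Summing over frames yields $0\le s_R\le s_0-(\mathcal C,\mathcal D)$.

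### A.4 Necessity in part (a), and part (d)

**The data center.** In this paragraph we use the original units. Take $Z=0$ and one server with two positive speeds, called slow and fast. Fix a positive workload that both speeds can serve. Choose the parameters so that the two powers satisfy $p_{\rm fast}-p_{\rm slow}=\Delta_y$ and the weighted delay costs differ by $\Delta_g$. For $v\in\mathcal V$, a slot *of type $v$* has

$$r(t)=p_{\rm fast}-|v_2|\Delta_y,\qquad w(t)=(1-v_1)\Delta_g/\Delta_y .$$

The slow speed then uses no grid electricity, and the fast speed uses $|v_2|\Delta_y$. The slow speed costs more by $\Delta_g\big(1-(1-v_1)|v_2|\big)$. This equals $v_1\Delta_g$, because $v_1=1$ or $|v_2|=1$.

In normalized units, the slow outcome minus the fast outcome is therefore exactly $v$. The range assumption holds, and running slowly is always feasible for (2). In a slot of type $(1,0)$, the fast speed is cheaper and neither speed uses grid electricity.

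**The environment.** Fix a randomized algorithm and a pair $s_0=(a,b)\notin LK_R$. We construct the environment frame by frame, together with points $s_k\notin LK_{R-k}$.

Given $s_k$, the definition of $\operatorname{cut}$ provides $v\in\mathcal V$ with the following property. For every $\theta\in[0,1]$, at least one of

$$s_k-L\theta v,\qquad s_k+L(1-\theta)v \tag{7}$$

lies outside $LK_{R-k-1}$.

Give the first $L$ slots of frame $k$ type $v$, and the others type $(1,0)$. Set the allowance to zero in every slot but the last. Let $\theta$ be the expected fraction of the first $L$ slots in which the algorithm runs slowly. These decisions cannot depend on the last allowance or on later frames, so $\theta$ is already determined.

If the first point of (7) is outside $LK_{R-k-1}$, call it $s_{k+1}$ and set the last allowance to $L|v_2|$. Running fast throughout the frame then uses exactly $Y_k$.

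Otherwise, call the second point $s_{k+1}$ and set the last allowance to zero. Running slowly for $L$ slots and fast afterwards then uses exactly $Y_k$.

In either case, $TG_k^*$ is at most the cost of the schedule just described. In the last $W$ slots, the algorithm's outcome is at least the fast outcome, whatever it learns about the next frame. Hence, in the completed environment,

$$(TG_k^*,Y_k)-\mathbb E\sum_{t\in\text{frame }k}o_t\le s_{k+1}-s_k .$$

Summing gives $(a,b)-\mathbb E(\mathcal C,\mathcal D)\le s_R\notin\mathbb R_+^2$. So $\mathbb E\,\mathcal C>a$ or $\mathbb E\,\mathcal D>b$. The construction uses only expectations, so the environment is fixed in advance of the algorithm's random choices.

**Capped allowances.** For part (d), repeat the construction with $L'=\lceil L/2\rceil$ in place of $L$. Number the slots of a frame from $0$, and give only the first $L'$ of them type $v$. Spread the allowance, which is at most $L'$, evenly over slots $L'-1+W,\dots,T-1$. There are $L-L'+1\ge L'$ such slots, so $z(t)\le1$. None of these allowances is known during the first $L'$ decisions, and the argument is otherwise unchanged. ■

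## B. PROOF OF THEOREM 2

### B.1 The Gaussian region

For $u>0$,

$$\frac{uQ(u)}{\varphi(u)}=\int_0^\infty e^{-x-x^2/(2u^2)}\,dx .$$

This increases strictly from $0$ to $1$. Thus $u_0$ is unique, and $2uQ(u)\ge\varphi(u)$ for $u\ge u_0$. Evaluation at $0.6$ and $0.62$ gives $0.6<u_0<0.62$.

Put $q_0=Q(u_0)$. The function $F$ is positive, decreasing and convex, with $F'=-Q/q_0$. It tends to zero at infinity, and it satisfies $F(u_0)=u_0$ and $F'(u_0)=-1$. The boundary of $\mathcal G$ consists of the graph of $F$ on $[u_0,\infty)$ and its mirror image. These arcs have a common tangent at $(u_0,u_0)$, so $\mathcal G$ is a symmetric region.

For a region $K$, define $h_K(\rho)=\inf\{\rho a+b:(a,b)\in K\}$. By separation,

$$s\in K\iff \rho s_1+s_2\ge h_K(\rho)\ \text{ for all }\rho>0. \tag{8}$$

Strictly positive normals suffice here because $K\subset\mathbb R_+^2$. If $K$ is symmetric, then $h_K(\rho)=\rho\,h_K(1/\rho)$.

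Let $m=h_{\mathcal G}$. It is concave and nondecreasing, with $m(0)=0$. For $0<\rho\le1$, the infimum is attained at $(u,F(u))$, where $u\ge u_0$ solves $Q(u)=q_0\rho$. Consequently,

$$m(\rho)=\varphi(u)/q_0,\qquad m'(\rho)=u,\qquad m''(\rho)=-1/m(\rho).$$

In particular, $m(1)=2u_0$. By symmetry, $m$ is $C^2$ on $(0,\infty)$, and

$$-m''(\rho)=\frac1{m(\rho)\max(1,\rho)^2}. \tag{9}$$

On $(0,1]$, the derivative of $m^2/\rho$ has the sign of $2u\rho-m=(2uQ(u)-\varphi(u))/q_0\ge0$. Therefore

$$m(\rho)^2\le4u_0^2\rho\qquad(0<\rho\le1). \tag{10}$$

### B.2 The first inclusion in part (a)

**LEMMA 2.** *If $\sigma,\delta>0$ and $\sqrt{8\sigma\delta}-2u_0\delta\ge1$, then $(\sigma+\delta)\mathcal G\subset\operatorname{cut}(\sigma\mathcal G)$.*

PROOF. Let $s\in(\sigma+\delta)\mathcal G\subset\sigma\mathcal G$. By symmetry, it suffices to treat $v=(1,-\rho)$. For $\rho=0$, take $\theta=0$.

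For $0<\rho\le1$, write $M=m(\rho)$, $u=m'(\rho)$ and $\mu=\rho s_1+s_2\ge(\sigma+\delta)M$. By (8), the point $(x,\mu-\rho x)$ is in $\sigma\mathcal G$ exactly when

$$\sup_{\zeta>0}\frac{\sigma m(\rho+\zeta)-\mu}{\zeta}\ \le\ x\ \le\ \inf_{0<\eta<\rho}\frac{\mu-\sigma m(\rho-\eta)}{\eta}.$$

This interval contains $s_1$, so it suffices to show that its length is at least one. For fixed $\eta$ and $\zeta$, Taylor's formula shows that the right fraction minus the left fraction equals

$$(\mu-\sigma M)\Big(\frac1\eta+\frac1\zeta\Big)+\sigma I, \tag{11}$$

where

$$I=\int_0^\eta\Big(1-\frac x\eta\Big)|m''(\rho-x)|\,dx+\int_0^\zeta\Big(1-\frac x\zeta\Big)|m''(\rho+x)|\,dx .$$

Concavity gives $0<m(\rho+x)\le M+ux$ for $x>-\rho$. By (9), within the respective integrals,

$$|m''(\rho-x)|\ge\frac1{M-ux},\qquad |m''(\rho+x)|\ge\frac1{(M+ux)(1+x)^2}.$$

In the second integral, substitute $\tilde x=x/(1+x)$, and put $\tilde\zeta=\zeta/(1+\zeta)$. Then

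$$d\tilde x=\frac{dx}{(1+x)^2},\qquad 1-\frac x\zeta=(1+x)\Big(1-\frac{\tilde x}{\tilde\zeta}\Big),\qquad\frac{M+ux}{1+x}\le M+u\tilde x .$$

It follows that

$$I\ge\int_0^\eta\frac{1-x/\eta}{M-ux}\,dx+\int_0^{\tilde\zeta}\frac{1-x/\tilde\zeta}{M+ux}\,dx=\frac{\Psi(-\eta)}{\eta}+\frac{\Psi(\tilde\zeta)}{\tilde\zeta}.$$

Here $\Psi(x)=\frac M{u^2}\big(1+\frac{ux}M\big)\ln\big(1+\frac{ux}M\big)$, which satisfies $\Psi(0)=0$ and $\Psi''(x)=1/(M+ux)$.

Put $\nu=1/\eta+1/\tilde\zeta$. Let $X$ be the mean-zero random variable with values $-\eta$ and $\tilde\zeta$. The last bound on $I$ equals $\nu\,\mathbb E\Psi(X)$, and $\mathbb E|X|=2/\nu$.

Pinsker's inequality states that $\mathbb E[U\ln U]\ge\frac12(\mathbb E|U-1|)^2$ for any $U\ge0$ with mean one. Taking $U=1+uX/M$ gives

$$I\ge\nu\cdot\frac M{u^2}\cdot\frac12\Big(\frac{2u}{M\nu}\Big)^2=\frac2{M\nu}.$$

Finally, $1/\eta+1/\zeta=\nu-1$ and $M\le m(1)=2u_0$. So (11) is at least

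$$\delta M(\nu-1)+\frac{2\sigma}{M\nu}\ \ge\ \sqrt{8\sigma\delta}-2u_0\delta\ \ge\ 1.\qquad■$$

Let $S_n=\frac{\sqrt n+1}2\mathcal G$ for $n\ge1$. Since $m(1)=2u_0>1$, we have $S_1\subset K_1$.

For $n\ge1$, put $d=\sqrt{n+1}-\sqrt n<0.42$, so that $2d\sqrt n=1-d^2$. With $\sigma=(\sqrt n+1)/2$ and $\delta=d/2$,

$$8\sigma\delta=1+2d-d^2\ge(1+u_0d)^2 .$$

The inequality holds because $2-d>1.58>2u_0+u_0^2d$. Lemma 2 gives $S_{n+1}\subset\operatorname{cut}(S_n)$, and $S_n\subset K_n$ follows by induction.

### B.3 The second inclusion in part (a)

**LEMMA 3.** *Let $h_n=h_{K_n}$ and $E_n=u_0/2+u_0^2\sum_{j=1}^{n-1}1/j$. For all $n\ge1$ and $\rho>0$,*

$$h_n(\rho)\ge\tfrac{\sqrt n}2\,m(\rho)-E_n(1+\rho).$$

PROOF. For $n=1$, use $h_1\ge0$ and $m(\rho)\le u_0(1+\rho)$.

Assume the claim for $n$. By symmetry, it suffices to prove it for $n+1$ when $\rho\le1$. Put $\sigma=\sqrt n/2$, $M=m(\rho)$ and $\delta=M/(2\sigma)$. Since $\sqrt{n+1}/2\le\sigma+1/(8\sigma)$, it is enough to show that

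$$h_{n+1}(\rho)\ge\sigma M+\frac M{8\sigma}-\frac{u_0^2}n-E_n(1+\rho). \tag{12}$$

By (10),

$$\frac{M\delta}{8\sigma\rho}=\frac{M^2}{4n\rho}\le\frac{u_0^2}n. \tag{13}$$

If $\delta\ge\rho$, then (13) gives $M/(8\sigma)\le u_0^2/n$, and (12) follows from $h_{n+1}\ge h_n$.

Suppose now that $\delta<\rho$. Let $s\in K_{n+1}$ and $v=(1,-\rho)$. There is a point $o=s-\theta v\in K_n$ with $o+v\in K_n$. Hence

$$(\rho+\delta)o_1+o_2\ge h_n(\rho+\delta),\qquad(\rho-\delta)o_1+o_2-\delta\ge h_n(\rho-\delta).$$

Since $\rho s_1+s_2=\rho o_1+o_2$, averaging gives

$$h_{n+1}(\rho)\ge\tfrac12\big(h_n(\rho+\delta)+h_n(\rho-\delta)+\delta\big). \tag{14}$$

For $0\le x\le\delta$, monotonicity gives $m(\rho+x)\ge M$, and concavity gives $m(\rho-x)\ge M(1-x/\rho)$. Also,

$$\frac{\delta-x}{1-x/\rho}=\delta-x+\frac{x(\delta-x)}{\rho-x}\le\delta-x+\frac{x\delta}\rho .$$

Taylor's formula and (9) therefore yield

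$$M-\frac{m(\rho+\delta)+m(\rho-\delta)}2\le\frac1{2M}\int_0^\delta\Big(2(\delta-x)+\frac{x\delta}\rho\Big)dx=\frac{\delta^2}{2M}+\frac{\delta^3}{4M\rho}.$$

Insert this and the induction hypothesis into (14). We obtain

$$h_{n+1}(\rho)+E_n(1+\rho)\ \ge\ \sigma M+\frac\delta2-\frac{\sigma\delta^2}{2M}-\frac{\sigma\delta^3}{4M\rho}\ =\ \sigma M+\frac M{8\sigma}-\frac{M^2}{8n\rho}.$$

By (13), this implies (12). ■

Since $E_n\le0.31+0.39(1+\ln n)\le\varepsilon_n$, Lemma 3 and (8) give the second inclusion.

### B.4 Part (b)

Let $X_n$ be a sum of $n$ independent uniform elements of $\{-\frac12,\frac12\}$, and put $F_n(a)=\mathbb E[X_n-a]^+$.

**LEMMA 4.** *Every $(a,b)\in K_n$ satisfies $b\ge F_n(a)$.*

PROOF. This is clear for $n=0$. Let $s=(a,b)\in K_{n+1}$, and put $\rho=F_n(a-\frac12)-F_n(a+\frac12)\in[0,1]$. By (F2), one of the points $s\pm\frac12(1,-\rho)$ lies in $K_n$. By induction,

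$$b-\rho/2\ge F_n(a+\tfrac12)\qquad\text{or}\qquad b+\rho/2\ge F_n(a-\tfrac12).$$

Each inequality says that $b\ge\frac12\big(F_n(a-\frac12)+F_n(a+\frac12)\big)=F_{n+1}(a)$. ■

Put $\sigma_n=\sqrt n/2$, and suppose that part (b) fails. By symmetry, we may pass to a subsequence on which $a_n\ge b_n$ and

$$b_n/\sigma_n<\kappa F(u_n/\kappa),\qquad\text{where }u_n=a_n/\sigma_n. \tag{15}$$

If $u_n$ has a bounded subsequence, then $(a_n,b_n)/\sigma_n$ has a limit point $(u,b)$ with $u\ge b\ge0$. This point lies in $\mathcal G$, by part (a). Thus $b\ge F(u)>\kappa F(u/\kappa)$, which contradicts (15).

Otherwise, $u_n\to\infty$ and $u_n=o(\sqrt n)$. The moderate deviation theorem [4, Theorem 3.7.1] gives

$$\ln\Pr(X_n\ge x_n\sigma_n)=-(1+o(1))x_n^2/2$$

whenever $x_n\to\infty$ and $x_n=o(\sqrt n)$. By Lemma 4,

$$b_n/\sigma_n\ge\Pr\big(X_n\ge(u_n+1)\sigma_n\big)=e^{-(1+o(1))u_n^2/2}.$$

But $F(u_n/\kappa)\le\varphi(u_n/\kappa)/q_0=e^{-(1+o(1))u_n^2/(2\kappa^2)}$. This again contradicts (15). ■

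## C. PROOF OF COROLLARY 3

By Theorem 2(a), $LK_R$ contains $\sigma\mathcal G$. Likewise, $LK_R+K_{LR}$ and $2TK_R$ contain the multiples of $\mathcal G$ named in the last sentence of the corollary. Each upper bound in (a) and (b) thus follows from Theorem 1 once the corresponding point is shown to lie in $\mathcal G$.

**Part (a).** The point $(x,x)$ lies in $\mathcal G$ exactly when $x\ge u_0$. Now apply both inclusions of Theorem 2(a).

**Part (b).** For $u\ge u_0$, we have $F(u)\le\varphi(u)/(2q_0)\le e^{-u^2/2}$, since $q_0>1/4$. Take $u=\sqrt{2\ln(\sigma/b)}>1$. Then $F(u)\le b/\sigma$, so $(u,b/\sigma)\in\mathcal G$.

For sharpness, fix $0<\kappa_1<\kappa_2<1$. Suppose that $(\kappa_1\sigma u,b)$ can be guaranteed along a sequence as in the statement. Both coordinates are $o(LR)$, and the first is eventually the larger. By Theorems 1(a) and 2(b), the pair eventually lies in $\kappa_2\sigma\mathcal G$. For $x\ge0$, we have $F(x)\ge Q(x+1)/q_0\ge\varphi(x+2)/q_0$. Hence

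$$b/\sigma\ge\kappa_2F(\kappa_1u/\kappa_2)\ge(b/\sigma)^{(\kappa_1/\kappa_2)^2+o(1)}.$$

This is impossible, because $b/\sigma\to0$. The statement with exchanged coordinates follows from the symmetry of $K_R$.

**Part (c).** We show that $(a,0)\in K_n$ exactly when $a\ge n$. This holds for $n=0$.

If $(a-1,0)\in K_n$, then the choice $\theta=1$ for every $v$ shows that $(a,0)\in K_{n+1}$.

Conversely, let $(a,0)\in K_{n+1}$ and $v=(1,-\rho)$ with $\rho>0$. Nonnegativity of the second coordinate forces $\theta=1$, so $(a-1,\rho)\in K_n$. Letting $\rho\to0$ gives $(a-1,0)\in K_n$. Induction and Theorem 1(a) complete the proof. ■
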